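# Universal MAP Estimation in Distributed Sensing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint recovery of correlated signals by regularized least squares usually relies on a regularizer designed for one model of correlation. We construct a single regularizer, a softened empirical entropy, which uses no knowledge of the sources. Suppose that a fixed number of terminals measure a stationary vector source with finite fourth moment in Gaussian noise of known variances. The sensing matrices are independent and right-rotationally invariant, with bounded spectra and non-vanishing power. We prove that the global minimizer attains the minimum mean squared error (MMSE) when the signal length grows and an added ridge weight then vanishes. This holds at every noise level at which the MMSE of the measurements does not jump. Without that condition, it holds on average over any interval of noise levels. We also prove that no regularizer which is a sum over samples has this property, even for a pair of two-terminal Gaussian sources and with oracle tuning. The results concern the global minimizer, for which we give no efficient algorithm.

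## I. Introduction

In a distributed sensing network (DSN), several terminals take noisy linear measurements of correlated signals, and a fusion center recovers the signals together. Bereyhi, Haghighatshoar and Müller [1] studied regularized least squares (RLS) in this setting, viewed as maximum-a-posteriori (MAP) estimation with a postulated utility function. For the common-plus-innovation model of [2], they proposed multi-dimensional soft thresholding. Their replica predictions and simulations show it beating the $\ell_{2,1}$-norm. This raises two questions. How much can a better utility gain, and how much must its designer know about the correlation?

Existing designs that aim at the MMSE use the true prior. In Gaussian denoising, the posterior mean solves an RLS problem [3]. Advani and Ganguli [4] argued heuristically that this extends to random linear measurements of log-concave sources. Convex penalties generally fall short of the MMSE even when the prior is known [5], [6]. The related Thouless–Anderson–Palmer (TAP) free energy is analyzed locally for product priors in [7], and globally for spherical priors in [8].

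For unknown sources, the standard regularizer is a description length. In denoising, it behaves like a posterior sample and incurs twice the MMSE [9]. The same factor is conjectured to bound the error of empirical-entropy regularization in compressive sensing [10]. Minimum entropy pursuit recovers suitably mixing sources from noiseless measurements [11]. Other approaches leave the RLS framework. They include message passing with a learned denoiser [12], universal denoising of uncompressed data [13], and estimation of an i.i.d. prior [14]. To our knowledge, no source-independent regularizer was known to reach the MMSE from noisy compressed measurements, even for one terminal and i.i.d. samples.

### Contributions

We give one explicit utility that reaches the MMSE for all stationary sources with finite fourth moment, under the matrix and noise conditions stated in the abstract (Theorem 1). It depends only on the noise variances and on the singular values of the sensing matrices. The utility is not a sum over samples, and Theorem 3 shows that this departure from [1] is necessary.

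The proofs do not use the replica method. The main tool is a finite-size inequality which compares the network with its decoupled version for an arbitrary utility on a finite set (Theorem 2).

### Notations

The signal of terminal $j$ is $x_j\in\mathbb R^N$. The $n$-th samples of all terminals form $x_n^J\in\mathbb R^J$, and $x\in\mathbb R^{JN}$ is the whole ensemble. Logarithms are natural. We write $H$, $h$, $I$ and $\mathrm{KL}$ for entropy, differential entropy, mutual information and relative entropy. The symbols $o_P$ and $O_P$ denote orders in probability as $N\to\infty$.

## II. Problem Formulation

The number $J$ of terminals is fixed, and terminal $j$ reports $y_j=A_jx_j+z_j$. The source, the matrices and the noises are independent and satisfy the following constraints.

(a) The process $(x_n^J)_{n\ge1}$ is stationary and $\mathbb E\|x_1^J\|^4<\infty$. Neither ergodicity nor mixing is assumed.

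(b) The noises are $z_j\sim\mathcal N(0,\sigma_j^2I)$ with $\sigma_j>0$.

(c) The Gram matrices are $A_j^{\mathsf T}A_j=\sigma_j^2U_jD_jU_j^{\mathsf T}$, where the $U_j$ are independent Haar orthogonal matrices. The matrices $D_j=\mathrm{diag}(d_{j1}\ge\dots\ge d_{jN})$ are deterministic. For some positive constants, $d_{j1}\le\bar d$ and $\operatorname{tr}D_j\ge\underline dN$.

Random spectra, such as those of i.i.d. Gaussian matrices, are covered conditionally on the eigenvalues.

### A. Joint MAP Estimation

Given a utility $u$ and tuning factors $\lambda_j>0$, the fusion center outputs

$$
\hat x\in\operatorname*{argmin}_v\ \sum_{j=1}^J\frac{\|y_j-A_jv_j\|^2}{2\lambda_j}+u(v).\tag{1}
$$

We call $u$ *separable* if $u(v)=\sum_nu_0(v_n^J)$. This is the class analyzed in [1].

### B. Performance Measure

Let $m$ be the posterior mean of $x$ under the true source law. The excess distortion of an estimator is

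$$
\Delta_N(\hat x)=\tfrac1N\mathbb E\|\hat x-x\|^2-\tfrac1N\mathbb E\|m-x\|^2=\tfrac1N\mathbb E\|\hat x-m\|^2 .
$$

Let $m^{(s)}$ be the posterior mean when all noise variances are divided by $s$. The MMSE of the measurements is

$$
\mathsf m_N(s)=\frac1N\sum_j\sigma_j^{-2}\,\mathbb E\|A_j(x_j-m_j^{(s)})\|^2 .
$$

This function is bounded and non-increasing. We call the level $s$ *regular* along a sequence of $N$ if

$$
\lim_{\epsilon\downarrow0}\limsup_N\,[\mathsf m_N(s-\epsilon)-\mathsf m_N(s+\epsilon)]=0 .\tag{2}
$$

The network is regular if $s=1$ is. By Helly's selection theorem, every sequence has a subsequence along which all but countably many levels are regular.

## III. Main Results

We first define the utility and state the results. The proofs are in Section V.

### A. The Soft Entropy Utility

Let $f$ be a real function on a finite subset of $\mathbb R^n$. Let $Q=B^{\mathsf T}B$ with $B\in\mathbb R^{M\times n}$, and let $g$ be standard Gaussian. Define

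$$
\mathcal S_f(Q)=\int\max_v e^{-f(v)-\frac12\|y-Bv\|^2}\frac{dy}{(2\pi)^{M/2}}
=\mathbb E\max_v e^{\langle g,Q^{1/2}v\rangle-\frac12v^{\mathsf T}Qv-f(v)} .\tag{3}
$$

This is a weighted Shtarkov integral [15], or Wills functional [16]. The *soft entropy* of a finitely supported distribution $\mu$ at precision $Q$ is

$$
\mathcal H_Q(\mu)=\inf_f\Big\{\int f\,d\mu+\log\mathcal S_f(Q)\Big\},\tag{4}
$$

where $f$ ranges over real functions on the support of $\mu$. It lies between $0$ and $H(\mu)$. Roughly, it counts only the distinctions that survive Gaussian noise of precision $Q$.

For $a\ge0$, let $\kappa_j(a)=\frac1N\sum_n(1+ad_{jn})^{-1}$ and

$$
\chi_j(a)=a\kappa_j(a),\qquad
\gamma_j(a)=\frac1{N\kappa_j(a)}\sum_n\frac{d_{jn}}{1+ad_{jn}},\qquad
K_j(a)=\frac1{2N}\sum_n\log\big[\kappa_j(a)(1+ad_{jn})\big].
$$

Then $0<\gamma_j\le\bar d$. The function $\chi_j$ is increasing and 1-Lipschitz, with $\chi_j(0)=0$. Moreover,

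$$
1+\chi_j(a)\big(d_{jn}-\gamma_j(a)\big)=\kappa_j(a)(1+ad_{jn}).\tag{5}
$$

In the language of [1], $\gamma_j$ is the R-transform of $D_j$ at $-\chi_j$, and $1/\gamma_j$ is the tuning factor of the decoupled network.

As in [10], we search over a slowly growing grid. Let $b=\lceil\log N\rceil$ and $\mathbb G=\{i/b:i\in\mathbb Z,\ |i|\le b^2\}$. For $v\in\mathbb G^{JN}$ and a block length $k$, cut the first $k\lfloor N/k\rfloor$ samples into consecutive blocks in $\mathbb G^{Jk}$. Let $\mu_k[v]$ be the empirical distribution of these blocks. For $a=(a_1,\dots,a_J)$, let $Q_a=\bigoplus_j\gamma_j(a_j)I_k$. The utility is

$$
u_N(v)=\min_{1\le k\le\sqrt b}\ \ \min_{a\in(\mathbb G\cap[0,\infty))^J}\Big\{\lfloor N/k\rfloor\,\mathcal H_{Q_a}(\mu_k[v])+N\sum_jK_j(a_j)\Big\}.\tag{6}
$$

### B. Asymptotic Average Distortion

For $\eta>0$, define

$$
\hat x_\eta=\operatorname*{argmin}_{v\in\mathbb G^{JN}}\ \sum_j\frac{\|y_j-A_jv_j\|^2}{2\sigma_j^2}+u_N(v)+\eta\|v\|^2 ,\tag{7}
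$$

with ties broken by a fixed order.

**Theorem 1.** *Assume (a)–(c).*

*(i) If the network is regular, then*

$$
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\Delta_N(\hat x_\eta)=0 .
$$

*(ii) Let $\Delta_N(\hat x_\eta;s)$ be the excess distortion when the noise variances are $\sigma_j^2/s$, and (6) and (7) use these variances. For all $0<s_1<s_2<\infty$, with no regularity assumption,*

$$
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\int_{s_1}^{s_2}\Delta_N(\hat x_\eta;s)\,ds=0 .
$$

The ridge term acts as a tie-breaker. We show that near-minimizers of the remaining objective differ from $m$ by a vector nearly orthogonal to $m$, and that one of them is close to $m$. The near-minimizer of least norm is therefore close to $m$.

### C. A Finite-Size Decoupling Inequality

**Theorem 2.** *Under (c), for every $N$, every real function $f$ on a finite subset of $\mathbb R^{JN}$ and every $a\in[0,\infty)^J$,*

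$$
\mathbb E\,\mathcal S_f\Big(\bigoplus_jU_jD_jU_j^{\mathsf T}\Big)\le\Big[\prod_j\sqrt{N(1+a_j\bar d)}\;e^{NK_j(a_j)}\Big]\,\mathcal S_f\Big(\bigoplus_j\gamma_j(a_j)I_N\Big).\tag{8}
$$

The left side belongs to the actual network. The right side belongs to a network of scalar Gaussian channels. No convexity, separability or replica symmetry is needed.

## IV. Distributed Compressive Sensing

### A. Sparse Gaussian Priors

In the model of [1], each source is a common sparse Gaussian component plus an independent sparse Gaussian innovation. This model satisfies (a) for all sparsity levels and variances.

In the limits of Theorem 1, the error of (7) is thus no larger than that of any other estimator. This includes soft thresholding and $\ell_{2,1}$-norm RLS with their best tuning. The estimator (7) is told neither that the sources are sparse nor that they share a component. The same conclusion holds when the supports or amplitudes have memory.

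### B. Limits of Separable Utilities

A separable utility cannot even adapt to the sign of a spatial correlation.

**Theorem 3.** *Let $J=2$ and assume (b) and (c). Consider the two i.i.d. sources $\mathcal N(0,\Sigma_\pm)$ with unit variances and correlation $\pm1/2$. There is $c>0$ such that the following holds for all large $N$. Take any $u_0:\mathbb R^2\to\mathbb R\cup\{\infty\}$ not identically infinite, and any deterministic tuning factors, chosen separately for the two sources. Then measurable minimizers of (1) satisfy $\Delta_N\ge c$ for at least one of the sources.*

## V. Derivations

### A. Proof of Theorem 2

Two properties follow from the Gaussian form in (3).

*Addition.* We have $\mathcal S_f(Q+Q')=\mathbb E\,\mathcal S_{f_g}(Q')$, where $f_g(v)=f(v)+\frac12v^{\mathsf T}Qv-\langle g,Q^{1/2}v\rangle$.

*Restriction.* If $Q$ is supported on a subspace, then $\mathcal S_f(Q)$ can be computed in that subspace, after minimizing $f$ along the orthogonal directions.

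By these properties we may treat one terminal at a time. So let $J=1$.

We first remove one random direction. Let $n\ge2$, let $\omega$ be uniform on the unit sphere of $\mathbb R^n$, and let $c\ge0$ and $0<t<1$. We claim that

$$
\mathbb E\,\mathcal S_f\big(c(I-\omega\omega^{\mathsf T})\big)\le C_n(t)\,\mathcal S_f\big(c(1-t)I\big),\qquad
C_n(t)=\frac{\Gamma(n/2)}{\Gamma((n+1)/2)}\,\frac{(1-t)^{-n/2}}{\sqrt{2et}} .\tag{9}
$$

The argument is a functional form of Cauchy's projection formula; compare Ohmann's Steiner inequality for non-convex sets [17]. By scaling and continuity, take $c=1$. Put $q(y)=\max_ve^{-f(v)-\|y-v\|^2/2}$. On every line, the maximum of $q$ is at most half its total variation. Hence

$$
\mathcal S_f(I-\omega\omega^{\mathsf T})=(2\pi)^{-\frac{n-1}2}\int_{\omega^\perp}\max_sq(y+s\omega)\,dy\le\tfrac12(2\pi)^{-\frac{n-1}2}\int_{\mathbb R^n}|\langle\omega,\nabla q\rangle|\,dy .
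$$

We have $\mathbb E|\omega_1|=\Gamma(n/2)/(\sqrt\pi\,\Gamma((n+1)/2))$. Since $re^{-tr^2/2}\le(et)^{-1/2}$, almost everywhere

$$
\|\nabla q(y)\|\le(et)^{-1/2}\max_ve^{-f(v)-(1-t)\|y-v\|^2/2}.
$$

Integration gives (9).

Now fix positive weights $w_n$ with sum one. Put $T_n=\sum_{i\le n}w_i$, $t_n=w_n/T_n$ and $\bar\gamma_n=\sum_{i\le n}w_id_i/T_n$. We show by induction on $n$ that, for all $f$ and all $d_1\ge\dots\ge d_n\ge0$,

$$
\mathbb E\,\mathcal S_f\big(U\,\mathrm{diag}(d_1,\dots,d_n)\,U^{\mathsf T}\big)\le\prod_{i=2}^nC_i(t_i)\ \mathcal S_f(\bar\gamma_nI).
$$

The case $n=1$ is an equality. For $n\ge2$, let $\omega$ be the last column of $U$, and split off $d_nI$ by addition. Given $\omega$, the rest is a Haar-rotated matrix on $\omega^\perp$ with eigenvalues $d_i-d_n$. Restriction and the induction hypothesis replace it by $(\bar\gamma_{n-1}-d_n)(I-\omega\omega^{\mathsf T})$. Then (9) replaces this by

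$$
(1-t_n)(\bar\gamma_{n-1}-d_n)I=(\bar\gamma_n-d_n)I .
$$

Adding $d_nI$ back completes the step.

The constants telescope, because $\prod_{n=2}^Nt_n(1-t_n)^n=w_1\prod_{n=1}^Nw_n$. Thus

$$
\prod_{n=2}^NC_n(t_n)=\frac{(2e)^{-(N-1)/2}}{\Gamma((N+1)/2)}\,w_1^{-1/2}\prod_nw_n^{-1/2}\le w_1^{-1/2}\prod_n(Nw_n)^{-1/2}.
$$

The last step uses that $\Gamma(s+\frac12)(e/s)^s$ is increasing and equals $\sqrt{2e}$ at $s=\frac12$. The choice $Nw_n=1/[\kappa(a)(1+ad_n)]$ gives (8). ∎

### B. Description Lengths

The posterior and the estimator (7) depend on the data only through $A_j^{\mathsf T}A_j$ and $A_j^{\mathsf T}y_j$. We may therefore work with

$$
y=Bx+z,\qquad B=\bigoplus_jB_j,\qquad B_j=D_j^{1/2}U_j^{\mathsf T},\qquad z\sim\mathcal N(0,I_{JN}),
$$

where the $U_j$ are Haar on $SO(N)$. We call $(B,y)$ the data. Let $P$ be the law of $x$, and define

$$
\mathcal E(v;B,y)=\tfrac12\|y-Bv\|^2,\qquad
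\iota(B,y)=-\log\int e^{-\mathcal E(v;B,y)}P(dv),\qquad r=y-Bm .
$$

We omit the arguments when they are the actual data. Given $B$, the density of $y$ is $(2\pi)^{-JN/2}e^{-\iota}$. In particular, $\mathbb E\iota=I(x;y|B)+JN/2$.

Call a function $\Phi(B,y)$ a *code* if $\mathbb E_B\int e^{-\Phi}dy\le(2\pi)^{JN/2}$. Then $\iota$ is a code, and every code satisfies

$$
\mathbb E\,e^{\iota-\Phi}\le1.\tag{10}
$$

**Lemma 1.** *There are $c_N=o(N)$ such that $\Phi_N=\min_{v\in\mathbb G^{JN}}[\mathcal E(v)+u_N(v)]+c_N$ is a code.*

*Proof.* Fix $k$, $a$, a block distribution $\mu$, and the values of the fewer than $k$ leftover samples. Let $\mathbb V$ be the set of matching $v$, and put $L=\lfloor N/k\rfloor$. Write $\mathcal S_{\mathbb V}$ for (3) with $f=0$ on $\mathbb V$.

For any $f$ on the support of $\mu$, the sum of $f$ over the blocks of $v\in\mathbb V$ is $L\int f\,d\mu$. Maximizing block by block gives

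$$
\mathcal S_{\mathbb V}\Big(\bigoplus_j\gamma_j(a_j)I_N\Big)\le e^{L\int f\,d\mu}\,\mathcal S_f(Q_a)^L .
$$

Take the infimum over $f$ and apply Theorem 2:

$$
e^{-L\mathcal H_{Q_a}(\mu)-N\sum_jK_j(a_j)}\ \mathbb E\,\mathcal S_{\mathbb V}(B^{\mathsf T}B)\le[N(1+b\bar d)]^{J/2}.
$$

Since $|\mathbb G|^{Jk}=N^{o(1)}$, there are $e^{o(N)}$ choices of $k$, $a$, $\mu$ and leftover samples. Summing over them proves the lemma. ∎

### C. Alignment with the Posterior Mean

A *posterior sample* is a draw from the posterior which is independent of $x$ given the data.

**Lemma 2.** *Let $N$ run through a sequence along which the network is regular. Let $v$ be either a posterior sample, or a $\mathbb G^{JN}$-valued function of the data with*

$$
\|v\|^2=O_P(N),\qquad \mathcal E(v)+u_N(v)+c_N\le\iota+o_P(N).
$$

*Then $\langle x_j,v_j-m_j\rangle=o_P(N)$ for every $j$.*

*Proof.* In both cases there is a code $\Phi$ with the following property. For any random pair $(B',y')$ that is independent of $v$ given the data,

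$$
\mathcal E(v;B',y')-\mathcal E(v;B,y)\ge\Phi(B',y')-\iota(B,y)-o_P(N).\tag{11}
$$

In the second case, take $\Phi=\Phi_N$. In the first case, take $\Phi=\iota$ and apply Markov's inequality to

$$
\mathbb E\big[e^{\mathcal E(v;B,y)-\mathcal E(v;B',y')}\,\big|\,B,y,B',y'\big]=e^{\iota(B,y)-\iota(B',y')} .
$$

We use (11) first for shifts of $y$ and then for rotations of $B$.

*Step 1: Shifts.* Fix $\epsilon>0$ and put $y^\epsilon=y+\sqrt\epsilon\,\xi$, where $\xi$ is an independent standard Gaussian vector. Let $\beta$ be a function of $(B,y^\epsilon)$ with $\mathbb E\|\beta\|^2=O(N)$. For every real $\delta$,

$$
\mathbb E\exp\Big\{\iota(B,y)-\Phi(B,y+\delta\beta)+\frac{\delta\langle\xi,\beta\rangle}{\sqrt\epsilon}-\frac{\delta^2\|\beta\|^2}{2\epsilon}\Big\}\le1 .
$$

To see this, write the expectation as an integral over $(y,y^\epsilon)$. Substitute $y+\delta\beta$ for $y$ at fixed $y^\epsilon$, integrate out $y^\epsilon$, and use that $\Phi$ is a code.

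Markov's inequality and (11) now give

$$
\delta\big\langle y-Bv-\xi/\sqrt\epsilon,\ \beta\big\rangle\ge-\tfrac{\delta^2}2(1+1/\epsilon)\|\beta\|^2-o_P(N).
$$

Since $\delta$ may be small and of either sign, the inner product is $o_P(N)$.

The Gaussian vector $z-\xi/\sqrt\epsilon$ is independent of $(B,y^\epsilon)$. Its inner product with $\beta$ therefore has second moment $O(N)$. Conditioning on $(B,y,\xi)$ replaces $z$ by $r$ and preserves this bound. Subtracting, we obtain

$$
\langle B(v-m),\beta\rangle=o_P(N).\tag{12}
$$

*Step 2: Use of regularity.* Let $F$ be a deterministic matrix of bounded norm, and put $m^\epsilon=\mathbb E[x|B,y^\epsilon]$. Apply (12) to $\beta=Fy^\epsilon$ and $\beta=FBm^\epsilon$. We have

$$
\mathbb E\|B(m-m^\epsilon)\|^2=N\big[\mathsf m_N(1/(1+\epsilon))-\mathsf m_N(1)\big].
$$

Letting $\epsilon\downarrow0$ and using (2), we see that (12) also holds for $\beta=Fy$ and $\beta=FBm$.

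Next, let $\Lambda$ be the top eigenvalue of $\operatorname{Cov}(Bx|B,y)$. An extra observation $\sqrt\epsilon Bx+\xi$ raises the level from $1$ to $1+\epsilon$. It reveals the component of $Bx$ along the top eigenvector with error variance at most $1/\epsilon$. The law of total variance gives

$$
\mathbb E\Lambda\le1/\epsilon+N[\mathsf m_N(1)-\mathsf m_N(1+\epsilon)].
$$

Hence $\mathbb E\Lambda=o(N)$. Consequently, $B(x-m)$ has inner product $o_P(N)$ with every vector of norm $O_P(\sqrt N)$ that is independent of $x$ given the data. It follows that

$$
\langle B(v-m),FBx\rangle,\qquad\langle B(v-m),Fz\rangle,\qquad\langle r,F(z-r)\rangle\qquad\text{are all }o_P(N).\tag{13}
$$

*Step 3: Concentration.* We use the Poincaré inequality $\operatorname{Var}\varphi\le(C/N)\,\mathbb E\|\nabla\varphi\|^2$ on $SO(N)$ with the Hilbert–Schmidt metric [18, Ch. 5]. It tensorizes with the Gaussian Poincaré inequality.

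For fixed $x$, regard $\iota$ as a function of $z$ and the $U_j$. Its gradient in $z$ is $r$, and $\mathbb E\|r\|^2\le JN$. Its gradient in $U_j$ has norm at most the average of $\sqrt{\bar d}\,\|y-Bx'\|\,\|x-x'\|$ over a posterior sample $x'$. This has second moment $O(N^2)$, by (a) and because $(x',y-Bx')$ is distributed as $(x,z)$. Therefore

$$
\mathbb E\operatorname{Var}(\iota\,|\,x)=O(N).\tag{14}
$$

*Step 4: Rotations.* Fix $j$ and the source, freeze the other terminals, and drop the index $j$. Consider the flow

$$
\dot B=\frac1NB\Omega,\qquad\dot z=-\frac{N-1}NBx,\qquad\Omega=B^{\mathsf T}zx^{\mathsf T}-xz^{\mathsf T}B .
$$

It exists for all times, since $\Omega$ is skew-symmetric and $\dot z$ is bounded.

The flow preserves the product of the Haar and Gaussian measures. Indeed, let $\partial_{pq}$ be the derivative along $B\mapsto B\exp(t(e_pe_q^{\mathsf T}-e_qe_p^{\mathsf T}))$. The rotational part of the field has divergence

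$$
\frac1N\sum_{p,q}x_q\,\partial_{pq}(B^{\mathsf T}z)_p=\frac1N\sum_{p,q}x_q\big[\mathbf 1_{p=q}(B^{\mathsf T}z)_p-(B^{\mathsf T}z)_q\big]=-\frac{N-1}N\langle Bx,z\rangle .
$$

The Gaussian divergence of the other part is $-\langle z,\dot z\rangle$, which cancels it.

Let $(B_\delta,z_\delta)$ be the state at time $\delta$, and put $y_\delta=B_\delta x+z_\delta$. By invariance, (10) and (14),

$$
\Phi(B_\delta,y_\delta)\ge\iota(B,y)-o_P(N).
$$

Put $\rho_\delta=B_\delta(x-v)+z_\delta$. Then (11) gives $\|\rho_\delta\|^2\ge\|\rho_0\|^2-o_P(N)$ for each fixed $\delta$.

Uniformly in $|\delta|\le1$, the norms of $\Omega$ and $\dot\Omega$ are $O_P(N)$. Hence $\rho_\delta$ and its first two derivatives are $O_P(\sqrt N)$. Taking small $\delta$ of both signs shows that $\langle\rho_0,\dot\rho_0\rangle=o_P(N)$. Now use $BB^{\mathsf T}=D$, $B(x-v)=\rho_0-z$ and $\|z\|^2=N+o_P(N)$. The relation becomes

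$$
\langle\rho_0,Dz\rangle\,\langle x,x-v\rangle=\langle\rho_0,Bx\rangle\,\langle\rho_0,z\rangle+o_P(N^2).
$$

By (13), we may replace $\rho_0=y-Bv$ by $r$, and then $\langle r,Dz\rangle$ by $\langle r,Dr\rangle$:

$$
\langle r,Dr\rangle\,\langle x,x-v\rangle=\langle r,Bx\rangle\,\langle r,z\rangle+o_P(N^2).\tag{15}
$$

The first factor is of order $N$. Indeed, $\langle r,Dy\rangle$ is the conditional mean of $\langle z,Dy\rangle$ given the data, so it equals $\operatorname{tr}D+O_P(\sqrt N)$. By Cauchy–Schwarz and (c), $N/\langle r,Dr\rangle=O_P(1)$.

Thus (15) determines $\langle x,v\rangle$ up to $o_P(N)$, by a formula that does not involve $v$. In particular, $\langle x,v-x'\rangle=o_P(N)$ for a posterior sample $x'$.

Apply this to two independent posterior samples. By (a), the convergence then also holds in $L^1$. Averaging over one of the samples gives, with the index restored,

$$
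\mathbb E|\langle x_j,x_j'-m_j\rangle|=o(N).\tag{16}
$$

The lemma follows. ∎

### D. A Short Description of the Posterior Mean

Define

$$
\Xi_N(\eta)=\frac1N\Big(\mathbb E\min_{v\in\mathbb G^{JN}}\big[\mathcal E(v)+u_N(v)+\eta\|v\|^2\big]+c_N-\mathbb E\iota-\eta\,\mathbb E\|m\|^2\Big).
$$

**Lemma 3.** *Along any sequence on which the network is regular, $\limsup_N\Xi_N(\eta)\le0$ for each fixed $\eta>0$.*

*Proof.* Fix $\epsilon\in(0,1)$ and an integer $R$. Constants $C$ do not depend on $\epsilon$, $R$ or $N$. The $o(\cdot)$ terms refer to fixed $\epsilon$ and $R$.

*Step 1: Geometry of posterior samples.* Put $\mathsf e_j=\frac1N\mathbb E[\|x_j-m_j\|^2|B,y]$. Averaging (16) over $x$ given $x'$ and the data shows that $\langle m_j,x'_j-m_j\rangle$ is $o(N)$ in $L^1$. Hence so is $\langle x_j-m_j,x_j'-m_j\rangle$.

Also, $\|y_j\|^2=N+\|x_j\|^2\operatorname{tr}D_j/N+o(N)$ in $L^1$. So $\|x_j\|^2$ is a function of the data up to $o(N)$. The same then holds for $\|x_j-m_j\|^2$.

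Take posterior samples $x^1,\dots,x^R$, independent given the data. Let $W_j$ be the $N\times R$ matrix with columns $x^i_j-m_j$. We have shown that

$$
W_j^{\mathsf T}W_j=N\mathsf e_jI_R+o(N)\quad\text{in }L^1.\tag{17}
$$

Let $\bar a=1/\epsilon$, and consider the linear estimator $\bar aB_j^{\mathsf T}(I+\bar aD_j)^{-1}y_j$. Put $p=\|x_j\|^2/N$. Up to $o(N)$ in $L^1$, its squared error is

$$
\sum_n\frac{p+\bar a^2d_{jn}}{(1+\bar ad_{jn})^2}\le N\chi_j(\bar a)+N(p-\bar a)_+ .
$$

The conditional mean of this squared error is at least $N\mathsf e_j$. By Jensen's inequality and (a), $\mathbb E(\mathsf e_j-\chi_j(\bar a))_+\le C\epsilon+o(1)$. We can therefore choose $a_j\in\mathbb G\cap[0,\bar a]$, as a function of the data, with

$$
\mathbb E|\mathsf e_j-\chi_j(a_j)|\le C\epsilon+o(1).\tag{18}
$$

Below, $\chi_j$, $\gamma_j$ and $K_j$ are evaluated at this $a_j$.

*Step 2: Quantization.* Quantize each sample with one fixed finite quantizer of mean squared error at most $\epsilon$. The resulting process is stationary. Choose $k$ such that the law $P_k$ of $k$ consecutive quantized samples has entropy at most $k(\text{entropy rate}+\epsilon)$.

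Let $\bar x$ consist of the $L=\lfloor N/k\rfloor$ quantized blocks $\bar x_{(\ell)}$, followed by zeros. Then $LH(P_k)-H(\bar x)\le\epsilon N$. Let $\pi_\ell$ be the posterior law of $\bar x_{(\ell)}$, and put

$$
\bar m=\mathbb E[\bar x|B,y],\qquad
\mathsf T=\sum_\ell H(\bar x_{(\ell)}|B,y)-H(\bar x|B,y).
$$

Since $I(\bar x;B,y)\le I(x;y|B)$,

$$
\mathbb E\sum_\ell\mathrm{KL}(\pi_\ell\|P_k)=LH(P_k)-H(\bar x)+I(\bar x;B,y)-\mathsf T\le\epsilon N+I(x;y|B)-\mathsf T.\tag{19}
$$

*Step 3: Dependence among the blocks.* We bound $\mathsf T$ from below by using many posterior samples at once, an idea from the TAP analysis of spin glasses [19].

By compactness, there is a finite set of distributions on the block alphabet, independent of $N$, with the following property. Every $\pi_\ell$ has a representative $\tilde\pi_\ell$ in the set with $\mathrm{KL}(\pi_\ell\|\tilde\pi_\ell)\le\epsilon$, whose mean is within squared distance $\epsilon$ of the mean of $\pi_\ell$.

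Put $\Theta=(a,\tilde\pi_1,\dots,\tilde\pi_L)$. Then $H(\Theta)\le C_\epsilon N$, where $C_\epsilon$ does not depend on $R$. Let $Y=(\Theta,\bar x^1,\dots,\bar x^R)$, where $\bar x^i$ is the quantized version of $x^i$. Comparing the posterior law of $\bar x$ with $\bigotimes_\ell\tilde\pi_\ell$ gives

$$
I(B;Y)\le H(\Theta)+I(B,y;\bar x^1,\dots,\bar x^R|\Theta)\le C_\epsilon N+R(\mathsf T+\epsilon N).\tag{20}
$$

For a lower bound on $I(B;Y)$, center the vectors $\bar x^i$ at the mean of $\bigotimes_\ell\tilde\pi_\ell$. Collect their terminal-$j$ parts in an $N\times R$ matrix. Let $\tilde W_j$ be a nearest matrix to it satisfying $\tilde W_j^{\mathsf T}\tilde W_j=N\chi_jI_R$. This is a function of $Y$.

The centered matrix is within mean squared distance $C\epsilon RN+o(N)$ of $W_j$. By (17), (18) and the polar decomposition, $W_j$ is equally close to the constraint set. Hence

$$
\mathbb E\|\tilde W_j-W_j\|_F^2\le C\epsilon RN+o(N).\tag{21}
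$$

Consider the test function

$$
\psi(B,Y)=\sum_j\Big[RNK_j-\tfrac12\operatorname{tr}\tilde W_j^{\mathsf T}(B_j^{\mathsf T}B_j-\gamma_jI)\tilde W_j\Big].
$$

We claim that $\mathbb E_Be^{\psi}\le e^{o(N)}$ uniformly over fixed $Y$. This is a standard estimate for spherical integrals; compare [20]. Let $Z$ be an $N\times R$ standard Gaussian matrix. By (5),

$$
\mathbb E\exp\big\{-\tfrac{\chi_j}2\operatorname{tr}Z^{\mathsf T}(D_j-\gamma_jI)Z\big\}=e^{-RNK_j}.
$$

Write $Z=O(Z^{\mathsf T}Z)^{1/2}$, where $O$ is a uniform orthonormal frame independent of $Z^{\mathsf T}Z$. The event $\|Z^{\mathsf T}Z-NI\|\le N^{2/3}$ has probability tending to one. On it, replacing $Z$ by $\sqrt NO$ changes the exponent by at most $\bar a\bar dRN^{2/3}$. Since $U_j^{\mathsf T}\tilde W_j$ is distributed as $\sqrt{N\chi_j}\,O$ for fixed $Y$, and the $U_j$ are independent, the claim follows.

The Donsker–Varadhan inequality now gives $I(B;Y)\ge\mathbb E\psi-o(N)$. Use (21) to replace $\tilde W_j$ by $W_j$, combine with (20), and divide by $R$:

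$$
\mathsf T\ge\mathbb E\sum_j\Big[NK_j+\frac{\gamma_j}2\|x_j-m_j\|^2\Big]-\frac12\mathbb E\|B(x-m)\|^2-\Big(C\sqrt\epsilon+\frac{C_\epsilon}R\Big)N-o(N).\tag{22}
$$

*Step 4: The competitor.* Let $v^\circ$ be $\bar m$ rounded to the grid. Then $\mathbb E\|v^\circ-m\|^2\le C\epsilon N+o(N)$. Assign to block $\ell$ the cost

$$
f_\ell=\mathrm{KL}(\pi_\ell\|P_k)+\tfrac12\,\mathbb E_{\alpha\sim\pi_\ell}\|Q_a^{1/2}(\alpha-\bar m_{(\ell)})\|^2 .
$$

Costs of this form underlie the prior-dependent penalties of [3], [4] and the TAP functional of [7]. The Gibbs variational principle gives, for all $t\in\mathbb R^{Jk}$,

$$
\exp\big\{-f_\ell-\tfrac12\|t-Q_a^{1/2}\bar m_{(\ell)}\|^2\big\}\le\mathbb E_{\alpha\sim P_k}\exp\big\{-\tfrac12\|t-Q_a^{1/2}\alpha\|^2\big\}.
$$

The block alphabet is fixed and finite. Rounding $\bar m_{(\ell)}$ therefore changes the exponent on the left by at most $C'(1+\|t\|)/b$, where $C'$ does not depend on $N$ or the data.

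For each block value occurring in $v^\circ$, let $f$ be the least cost $f_\ell$ among the blocks with that value. Integrating over $t$ shows that $\mathcal S_f(Q_a)\le1+o(1)$, uniformly in the data. For large $N$, the pair $(k,a)$ is allowed in (6). Hence, by (4),

$$
u_N(v^\circ)\le\sum_\ell f_\ell+N\sum_jK_j+o(N).
$$

Take expectations. In the quadratic part of $f_\ell$, replace $\bar x-\bar m$ by $x-m$, at a cost of $C\sqrt\epsilon N+o(N)$. Then apply (19) and (22):

$$
\mathbb E\,u_N(v^\circ)\le I(x;y|B)+\tfrac12\mathbb E\|B(x-m)\|^2+(C\sqrt\epsilon+C_\epsilon/R)N+o(N).
$$

Finally, $\mathbb E\|y-Bm\|^2=JN-\mathbb E\|B(x-m)\|^2$. Therefore

$$
\mathbb E[\mathcal E(v^\circ)+u_N(v^\circ)]\le\mathbb E\iota+(C\sqrt\epsilon+C_\epsilon/R)N+o(N).
$$

Also $\mathbb E\|v^\circ\|^2\le\mathbb E\|m\|^2+C\sqrt\epsilon N+o(N)$. Letting $N\to\infty$, then $R\to\infty$, and then $\epsilon\downarrow0$ proves the lemma. ∎

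### E. Proof of Theorem 1

We first prove a sequential statement. Suppose that the network is regular along a sequence, that $\eta=\eta_N\to0$, and that $\Xi_N(\eta)_+=o(\eta)$. We claim that $\Delta_N(\hat x_\eta)\to0$.

Put $\zeta=\mathcal E(\hat x_\eta)+u_N(\hat x_\eta)+c_N-\iota$. By definition,

$$
\mathbb E\zeta+\eta\,\mathbb E\|\hat x_\eta\|^2=\eta\,\mathbb E\|m\|^2+N\Xi_N(\eta).
$$

Lemma 1 and (10) give $\mathbb Ee^{-\zeta}\le1$. Thus $\mathbb E\zeta\ge0$ and $\mathbb E\zeta_-\le1$. It follows that $\mathbb E|\zeta|=o(N)$ and

$$
\mathbb E\|\hat x_\eta\|^2\le\mathbb E\|m\|^2+N\Xi_N(\eta)/\eta .\tag{23}
$$

Lemma 2 now gives $\langle x,\hat x_\eta-m\rangle/N\to0$ in probability. By Hölder's inequality, (a) and (23), this variable is bounded in $L^{4/3}$. Its mean therefore tends to zero as well. Hence

$$
N\Delta_N(\hat x_\eta)=\mathbb E\|\hat x_\eta\|^2-\mathbb E\|m\|^2-2\,\mathbb E\langle x,\hat x_\eta-m\rangle\le o(N),
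$$

which proves the claim.

Suppose that (i) fails. By Lemma 3, there are $\eta_i\to0$ and $N_i\to\infty$ with $\Xi_{N_i}(\eta_i)\le\eta_i^2$ and with excess distortion bounded away from zero. This contradicts the claim.

For (ii), write $\Xi_N(\eta;s)$ for the same quantity at level $s$. Taking $v=0$ shows that it is bounded above, uniformly in $N$ and $s\in[s_1,s_2]$. Helly's theorem, Lemma 3 and bounded convergence then give, for each $\eta$,

$$
\int_{s_1}^{s_2}\Xi_N(\eta;s)_+\,ds\to0 .
$$

Suppose that (ii) fails. Choose $\eta_i\le2^{-i}$ and $N_i\to\infty$ such that this integral is at most $\eta_i^2$, while the integrated excess distortion stays bounded away from zero. The function $\sum_i\Xi_{N_i}(\eta_i;s)_+/\eta_i$ is integrable, so its terms vanish for almost every $s$.

Pass to a subsequence along which almost every level is regular. By the claim, the excess distortion tends to zero for almost every $s$. By (23), it is dominated by an integrable function. Its integral thus tends to zero, a contradiction. ∎

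### F. Proof of Theorem 3

Suppose that $\Delta_N\to0$ for both sources along some sequence of $N$, utilities and tuning factors. Put

$$
\theta_j^\pm=\sigma_j^2/\lambda_j^\pm,\qquad g_j=\sigma_j^{-2}A_j^{\mathsf T}(y_j-A_j\hat x_j).
$$

Changing one sample $p=\hat x_n^J$ of a minimizer to any $p'$ cannot lower the objective. Therefore $u_0(p)<\infty$ and

$$
u_0(p')\ge u_0(p)+\sum_j\theta_j^\pm\Big[g_{jn}(p'_j-p_j)-\frac{\bar d}2(p'_j-p_j)^2\Big].\tag{24}
$$

If $\hat x$ is replaced by the Gaussian posterior mean, then $g_n^J=\Sigma_\pm^{-1}m_n^J$ exactly. So $\Delta_N\to0$ implies that $(\hat x_n^J,g_n^J)-(m_n^J,\Sigma_\pm^{-1}m_n^J)$ vanishes in mean square, on average over $n$.

Given the matrices, $m_n^J$ is centered Gaussian. Its covariance lies between

$$
c'\,\Sigma_\pm\,\mathrm{diag}\big((U_jD_jU_j^{\mathsf T})_{nn}\big)_{j}\,\Sigma_\pm\qquad\text{and}\qquad\Sigma_\pm
$$

for a constant $c'>0$. The diagonal entries concentrate at $\operatorname{tr}D_j/N\ge\underline d$. Thus $m_n^J$ hits any fixed ball with probability bounded away from zero.

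Consequently, fix any target $p^\circ$ and any tolerance. For large $N$ and for each source, (24) holds for some pair $(p,g_n^J)$ within that tolerance of $(p^\circ,\Sigma_\pm^{-1}p^\circ)$.

After passing to a subsequence and relabeling the terminals, assume $\theta_2^++\theta_2^-\ge\theta_1^++\theta_1^-$. Take the target $(1,0)$ for $\Sigma_+$ and the target $(1,-t)$ for $\Sigma_-$. Apply (24) in both directions between the two resulting points and add. The values of $u_0$ cancel, leaving

$$
0\ge\theta_2^+\Big[\frac23t-\frac{\bar d}2t^2\Big]+\theta_2^-\Big[\frac23t-\frac43t^2-\frac{\bar d}2t^2\Big]-\epsilon'(\theta_2^++\theta_2^-),
$$

where $\epsilon'$ tends to zero with the tolerance. For small $t>0$ and a small enough tolerance, the right side is positive. This is a contradiction. ∎

## VI. Conclusion

Under (a)–(c), one utility closes the gap between joint MAP estimation and the MMSE without knowledge of the sources. This holds at regular noise levels and on average over noise levels, when $N\to\infty$ first and the ridge weight then vanishes. Separable utilities cannot do this, even for two Gaussian sources.

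We have not obtained a convergence rate or a pointwise statement at irregular levels. The estimator (7) is also a non-convex search over an exponentially large set, whereas soft thresholding is a convex program. How much of the gain survives a polynomial-time constraint remains open.
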